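\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pf}{\mathcal{P}}
\newcommand{\Qf}{\mathcal{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\opn}{\mathrm{ord}_{\mathrm{PN}}}
\newcommand{\oice}{\mathrm{ord}_{\mathrm{ICE}}}
\newcommand{\rk}{\mathrm{rk}}

\title{Convergence Ordinals of\\ Abstract Learning Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
L\"oding, Madhusudan, and Neider proved that in an abstract learning framework for synthesis, every consistent learner reaches a solution at some ordinal stage. We ask which ordinal the best learner can guarantee. Suppose that the state space is countable and that a solution lies in a known analytic class of sets. With positive and negative examples, a countable bound exists if and only if the class shatters no infinite set. With implication counterexamples, it exists if and only if the class has no densely ordered chain of states. Every countable ordinal is the optimal bound for some class. For classes of VC dimension $d$, however, there is a gap. Examples give convergence by stage $\omega\cdot d$, and implications give either convergence before stage $\omega\cdot d+\omega$ or no countable bound at all. The coefficient $d$ is optimal.
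\end{abstract}

\section{Introduction}

Many synthesis engines consist of a learner, which proposes candidates, and a teacher, which answers each wrong candidate with a counterexample. L\"oding, Madhusudan, and Neider~\cite{LMN} axiomatized this interaction as an \emph{abstract learning framework} (ALF). They gave three recipes for convergence in finite time, and one theorem that needs no recipe: if the interaction continues through limit stages, every consistent learner reaches a solution at some ordinal.

That theorem is proved by counting. A hypothesis is never proposed twice, so the run cannot outlast the hypothesis space. The argument does not distinguish good learners from bad ones, or informative sample spaces from uninformative ones.

The goal of this paper is to find out \emph{which ordinal a good learner can guarantee}. We call it the \emph{convergence ordinal}. When there are countably many possible counterexamples, each run of a consistent learner is countable. The question is then whether one countable bound holds against all teachers, and how large it must be.

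Earlier characterizations concern finite runs. For positive and negative examples, a finite bound exists exactly when the Littlestone dimension is finite~\cite{Lit}. Ordinal mind-change bounds~\cite{FS} and the ordinal Littlestone dimension~\cite{BHMHY} use ordinals as counters that decrease during a finite run. Over a countable domain, all runs can be made finite exactly when the class of possible solutions is countable (see~\cite{Lu}). These results do not distinguish among uncountable classes, such as the intervals of $\Q$ with real endpoints and the class of all subsets of $\Q$.

\medskip\noindent\textbf{Countable bounds:}
Our first contribution is a criterion for the existence of a countable bound (Theorem~\ref{thm:general}), and its solution for four sample spaces. Let the teacher's target contain a member of a known analytic class $K$ of subsets of a countable state space, and let the learner propose any set of states. We obtain the following picture, whose last row is essentially classical.

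\begin{center}
\begin{tabular}{l@{\qquad}l}
\toprule
Counterexamples & There is no countable bound iff $K$\\
\midrule
positive and negative examples & shatters an infinite set\\
implications (ICE~\cite{ICE}) & has a dense chain of states\\
Horn clauses (Horn-ICE~\cite{Horn}) & has a dense chain of finite conjunctions\\
arbitrary clauses & is uncountable\\
\bottomrule
\end{tabular}
\end{center}

A dense chain is a copy of $\Q$ among the states on which $K$ realizes every cut. The second row is the main technical result. Feldman et al.~\cite{FISS} showed that implications can make learning exponentially slower than labeled examples. At the transfinite level, we prove that dense chains are the \emph{only} way in which implications destroy a countable bound. Chains that are merely infinite, such as those of the integer intervals, do not suffice.

\medskip\noindent\textbf{Size of the bounds:}
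Our second contribution is quantitative. Every countable ordinal is a convergence ordinal (Theorem~\ref{thm:all}). If $K$ has VC dimension $d$, then examples give convergence by stage $\omega\cdot d$ (Theorem~\ref{thm:finite}). If $K$ also has no dense chain, then implications give convergence before stage $\omega\cdot d+\omega$ (Theorem~\ref{thm:gap}). Thus the VC dimension, which does not bound the number of rounds, bounds the number of \emph{limit stages}. For hyperrectangles in $\Q^n$, the convergence ordinal is exactly $\omega\cdot(2n)$ with examples, and there is no countable bound with implications.

The closest transfinite results that we know come from topology. The interaction in an ALF resembles the point-open game~\cite{Gal,Tel}, whose long versions were studied by Daniels and Gruenhage~\cite{DG}, and our criterion is a variant of Rothberger's covering property~\cite{Rot}. In that game the opponent may answer with any neighborhood, which corresponds to the last row of the table. Transfinite identification games with other kinds of feedback appear in~\cite{CCS,Ham}. Infinite shattered sets as an obstruction, and ordinal ranks in their absence, are familiar from Rosenthal's theorem and its refinements~\cite{Ros,BFT,Bou}. To our knowledge, the transfinite cost of learning from counterexamples has not been studied before.

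\section{Convergence Ordinals}

We use ALFs without a separate concept space, as in \cite[Section~5.1]{LMN}, and take samples to be sets of counterexamples.

\begin{definition}[Finitary ALF]
A \emph{finitary ALF} $\A=(\Hy,E,\kappa)$ consists of
\begin{itemize}
\item a nonempty set $\Hy$ of hypotheses,
\item a countable set $E$ of counterexamples, and
\item for each $e\in E$, the set $\kappa(e)\subseteq\Hy$ of hypotheses consistent with $e$.
\end{itemize}
A \emph{sample} is any $S\subseteq E$, and $\kappa(S)=\bigcap_{e\in S}\kappa(e)$. It is \emph{realizable} if $\kappa(S)\neq\emptyset$. A finite unrealizable sample is a \emph{refutation}. We require that every unrealizable sample contain a refutation.
\end{definition}

We say that $e$ \emph{refutes} $H$ if $H\notin\kappa(e)$. A refutation is thus a finite set of counterexamples that has an answer to every hypothesis.

The next notions are those of~\cite{LMN}. A \emph{learner} is a map $\lambda\colon 2^E\to\Hy$. It is \emph{consistent} if $\lambda(S)\in\kappa(S)$ for all realizable $S$. A \emph{teacher} for a target $\T\subseteq\Hy$ is a map $\tau\colon\Hy\to 2^E$ with two properties:
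\begin{description}
\item[Progress:] $\tau(H)=\emptyset$ for $H\in\T$, and $H\notin\kappa(\tau(H))$ for $H\notin\T$.
\item[Honesty:] $\T\subseteq\kappa(\tau(H))$ for all $H$.
\end{description}
Their \emph{run} is given by $S^0=\emptyset$ and $S^{\alpha+1}=S^\alpha\cup\tau(\lambda(S^\alpha))$, with unions at limit stages. It \emph{converges} at the least $\alpha$ with $\lambda(S^\alpha)\in\T$.

Let $K\subseteq\Hy$ be nonempty. A \emph{$K$-teacher} is a teacher for a target that meets $K$. For $K=\Hy$, this is the realizability assumption of~\cite{LMN}. We write $K(S)=K\cap\kappa(S)$. By honesty, $K(S^\alpha)\ne\emptyset$ throughout every run with a $K$-teacher.

\begin{definition}[Convergence Ordinal]
The \emph{convergence ordinal} $\ord(\A,K)$ is the least $\alpha$ such that some learner converges at a stage $\le\alpha$ with every $K$-teacher.
\end{definition}

A consistent learner receives a new element of $E$ in each round until it converges. Hence $\ord(\A,K)\le\omega_1$, and equality means that no learner has a countable bound. All our learners are consistent. We define them only on samples with $K(S)\neq\emptyset$, since no others occur.

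For lower bounds we use adversaries. An \emph{$\alpha$-adversary} receives hypotheses $H_\beta$, $\beta<\alpha$, one at a time. It answers each with a counterexample $e_\beta$ that refutes it, and it guarantees that some member of $K$ is consistent with all answers.

\begin{lemma}\label{lem:adv}
If there is an $\alpha$-adversary, then $\ord(\A,K)\ge\alpha$.
\end{lemma}
\begin{proof}
Let a learner play against the adversary. Stop before answering the first hypothesis that is inconsistent with the earlier answers, or at stage $\alpha$ if there is none. The answered hypotheses $H_\beta$ are pairwise distinct. Let $S$ be the set of answers, and let $\T=\kappa(S)$, which meets $K$. Put $\tau(H_\beta)=\{e_\beta\}$, put $\tau(H)=S$ for all other $H\notin\T$, and put $\tau(H)=\emptyset$ on $\T$. This is a $K$-teacher whose run reproduces the play. If the play stopped early, the sample stays equal to $S$ and the run never converges. Otherwise, the run does not converge before stage $\alpha$. \qed
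\end{proof}

\paragraph{Learning sets of states.}
In our examples, $D$ is a countable set of \emph{states}, $\Hy$ is a closed subset of $2^D$ in the product topology, and counterexamples are finite clauses over the atoms ``$x\in H$''. Such an ALF is finitary by compactness.

It is convenient to add two dummy states: $\top$ belongs to every hypothesis, and $\bot$ to none. The implication $x\to y$ refutes $H$ if $x\in H$ and $y\notin H$. For $x\in D$, the positive example $x$ is $\top\to x$, and the negative example $x$ is $x\to\bot$. An \emph{ICE counterexample} is an example or an implication between states of $D$. For $\Hy=2^D$, we write $\opn(K)$ and $\oice(K)$ for the convergence ordinals with examples and with ICE counterexamples.

A class $K$ \emph{shatters} $X\subseteq D$ if every subset of $X$ equals $H\cap X$ for some $H\in K$. Its \emph{VC dimension} is the supremum of the sizes of the finite sets it shatters.

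\paragraph{Analytic classes.}
A nonempty class $K\subseteq 2^D$ is \emph{analytic} if there is a continuous surjection $\pi\colon\N^\N\to K$. All nonempty Borel classes are analytic, and so is a nonempty intersection of an analytic class with a closed one~\cite{Kec}. In an abstract finitary ALF, we call $K$ analytic if there is a surjection $\pi\colon\N^\N\to K$ such that every $\pi^{-1}(\kappa(e))$ is open. For clauses, a continuous $\pi$ has this property. For a finite sequence $u$, let $[u]\subseteq\N^\N$ be the set of its extensions, and let $\pi[u]$ be the image of $[u]$.

\section{Convergence by a Countable Stage}

In this section we treat arbitrary finitary ALFs. The relevant notion generalizes shattering.

\begin{definition}
A finite or infinite sequence $R_1,R_2,\ldots$ of refutations is \emph{independent over $K$} if, for every choice of $e_i\in R_i$, some member of $K$ is consistent with all $e_i$.
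\end{definition}

\begin{example}\label{ex:pn}
With $\Hy=2^D$ and examples, the minimal refutations are the pairs $\{\top\to x,\ x\to\bot\}$. So an independent sequence of a given length exists exactly when $K$ shatters a set of that size.
\end{example}

Our first two upper bounds use one recipe. Call a family $\F$ of subsets of $K$ \emph{alive at $S$} if each of its members meets $\kappa(S)$. The learner works through a list of families and forces the teacher to eliminate one in each round.

\begin{lemma}\label{lem:recipe}
Let $(\F_\xi)_{\xi\le\theta}$ be families of subsets of $K$ with $\F_\theta=\{K\}$. Assume the following for all $\xi$, all samples $S$, and all refutations $R$: if $\F_\xi$ is alive at $S\cup\{e\}$ for every $e\in R$, then some $\F_\eta$ with $\eta<\xi$ is alive at $S$. Then $\ord(\A,K)\le\theta$.
\end{lemma}
\begin{proof}
For $K(S)\ne\emptyset$, let $\xi(S)$ be the least index of a family alive at $S$. The set
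\[ N=\{e\in E\mid \F_{\xi(S)}\text{ is alive at }S\cup\{e\}\} \]
contains $S$ and, by assumption, contains no refutation. So we can choose $\lambda(S)\in\kappa(N)$. If $\lambda(S)$ is not in the target, the teacher returns a counterexample outside $N$, and $\F_{\xi(S)}$ ceases to be alive. Enlarging a sample never revives a family. Hence $\xi(S^\alpha)$ increases strictly until the run converges. Since it never exceeds $\theta$, the run converges by stage $\theta$. \qed
\end{proof}

For examples, the learner in the next proof takes a largest shattered set and reads its hypothesis off the labelings that are missing once a further state is added. Floyd and Warmuth~\cite{FW} use missing labelings in a related way for sample compression.

\begin{theorem}\label{thm:finite}
If no $d+1$ refutations are independent over $K$, then $\ord(\A,K)\le\omega\cdot d$. In particular, $\opn(K)\le\omega\cdot d$ if $K$ has VC dimension $d$.
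\end{theorem}
\begin{proof}
To a tuple $(R_1,\ldots,R_n)$ of refutations with $n\le d$, assign the family of all sets $K(\{e_1,\ldots,e_n\})$ with $e_i\in R_i$. It is alive at $S$ exactly when the tuple is independent over $K(S)$. List the tuples of length $d$ in order type at most $\omega$, then those of length $d-1$, and so on. The empty tuple comes last, with index at most $\omega\cdot d$.

Suppose the family of $(R_1,\ldots,R_n)$ is alive at $S\cup\{e\}$ for all $e\in R$. Then $(R_1,\ldots,R_n,R)$ is independent over $K(S)$. So $n<d$, and the longer tuple gives an earlier family that is alive at $S$. Lemma~\ref{lem:recipe} applies. \qed
\end{proof}

For analytic classes, independence decides whether there is a countable bound at all. Condition (c) below is needed in Section~\ref{sec:ice}.

\begin{theorem}\label{thm:general}
Let $K$ be analytic, as witnessed by $\pi$. The following are equivalent.
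\begin{itemize}
\item[(a)] $\ord(\A,K)=\omega_1$.
\item[(b)] Some infinite sequence of refutations is independent over $K$.
\item[(c)] There are refutations $R_1,R_2,\ldots$ and a continuous map $\psi\colon\prod_n R_n\to\N^\N$ such that, for every $t$, the hypothesis $\pi(\psi(t))$ is consistent with all $t_n$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (c) implies (b). Assume (b), let $\alpha$ be countable, and fix an injection $\nu$ of $\alpha$ into the positive integers. Answering $H_\beta$ with a member of $R_{\nu(\beta)}$ that refutes it is an $\alpha$-adversary. This gives (a).

Now assume that (c) fails. A \emph{scheme} of length $n\ge1$ consists of refutations $R_1,\ldots,R_n$ and, for each $t\in R_1\times\cdots\times R_n$, a finite sequence $u_t$ of length at least $n$ with $\pi[u_t]\subseteq\kappa(\{t_1,\ldots,t_n\})$. The only scheme of length $0$ consists of the empty sequence. A scheme of length $n+1$ \emph{extends} one of length $n$ if it has the same first $n$ refutations and each $u_{te}$ extends $u_t$.

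An infinite sequence of successive extensions would give (c), with $\psi(t)=\bigcup_n u_{t_1\cdots t_n}$. So extension is well-founded. There are countably many schemes, so they can be listed in a countable well-order in which every scheme comes after its extensions and the scheme of length $0$ is last. Assign to each scheme the family of its sets $\pi[u_t]$.

Suppose this family is alive at $S\cup\{e\}$ for all $e\in R$. For each $t$ and $e$, choose $y_{te}\in[u_t]$ with $\pi(y_{te})\in\kappa(S\cup\{e\})$. Since $\pi^{-1}(\kappa(e))$ is open, every long enough prefix $u_{te}$ of $y_{te}$ satisfies $\pi[u_{te}]\subseteq\kappa(e)$. Such prefixes form an extension whose family is alive at $S$. By Lemma~\ref{lem:recipe}, (a) fails. \qed
\end{proof}

With Example~\ref{ex:pn}, we obtain the first row of the table.

\begin{corollary}\label{cor:pn}
For analytic $K\subseteq 2^D$, we have $\opn(K)=\omega_1$ if and only if $K$ shatters an infinite set.
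\end{corollary}

The countable bound in Theorem~\ref{thm:general} can take any value.

\begin{theorem}\label{thm:all}
For every countable ordinal $\alpha$, there is a closed class $K_\alpha$ over a countable set of states with $\opn(K_\alpha)=\oice(K_\alpha)=\alpha$. The same values hold for the hypothesis space $\Hy=K_\alpha$.
\end{theorem}
\begin{proof}
Fix an injection $\nu\colon\alpha\to\N$. For $\beta<\alpha$, the set $F_\beta=\{\gamma\le\beta\mid\nu(\gamma)\le\nu(\beta)\}$ is finite and has maximum $\beta$. The states \emph{of level $\beta$} are the functions $s\colon F_\beta\to\{0,1\}$. For a partial function $p$ from $\alpha$ to $\{0,1\}$, let $H_p$ be the set of states $s\subseteq p$. Let $K_\alpha$ consist of all $H_p$. It is closed, being a continuous image of $\{0,1,*\}^\alpha$.

For the lower bound, the adversary builds a function $r\colon\alpha\to\{0,1\}$. At stage $\beta$ it takes the state $s$ of level $\beta$ that agrees with $r$ below $\beta$ and has $s(\beta)=1$. If the hypothesis contains $s$, it returns $s$ as a negative example and sets $r(\beta)=0$. Otherwise, it returns $s$ as a positive example and sets $r(\beta)=1$. Then $H_r$ is consistent with all answers.

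For the upper bound, both membership in $K_\alpha$ and consistency with an ICE sample are preserved by intersections of nonempty families. So $K_\alpha(S)$ has a least member, and the learner proposes it, as Houdini does~\cite{Hou}. The hypotheses increase strictly until the run converges, and all lie inside one target element $H_q$. For each unsuccessful round $\beta$, pick a state that is in hypothesis $\beta+1$ but not in hypothesis $\beta$. The picked states are distinct restrictions of $q$, so they have distinct levels.

Write the hypothesis at stage $\beta$ as $H_{p_\beta}$, where $p_\beta\subseteq q$ is the union of its states. We claim that if the run has not converged before stage $\omega\cdot\xi$, then $p_{\omega\cdot\xi}$ is defined on all ordinals below $\omega\cdot\xi$. The zero and limit cases are immediate. If the claim holds for $\xi$, then all states picked from round $\omega\cdot\xi$ on have level at least $\omega\cdot\xi$. Let $\beta_0,\beta_1,\ldots$ be the levels picked in the next $\omega$ rounds, and let $\gamma<\omega\cdot\xi+\omega$. These levels are distinct, so all but finitely many satisfy $\beta_k>\gamma$ and $\nu(\beta_k)>\nu(\gamma)$. Then $\gamma\in F_{\beta_k}$, which proves the claim for $\xi+1$.

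Finally, write $\alpha=\omega\cdot\xi+m$ with $m$ finite. From round $\omega\cdot\xi$ on, only $m$ levels remain available. So the run converges by stage $\alpha$. \qed
\end{proof}

\section{Convergence with Implication Counterexamples}\label{sec:ice}

In this section, $\Hy=2^D$ and the teacher gives ICE counterexamples. A \emph{path} is a sequence $\top=x_0,x_1,\ldots,x_m=\bot$ with $m\ge2$ and inner states in $D$. Its \emph{steps} are the counterexamples $x_k\to x_{k+1}$, and they form a refutation. Conversely, if a sample contains no path, then the states reachable from $\top$ form a consistent hypothesis. So a sample is realizable exactly when it contains no path.

\begin{definition}[Dense Chain]
A \emph{dense chain} of $K$ is a family $(x_q)_{q\in\Q}$ of states such that every downward closed subset of $\Q$ equals $\{q\mid x_q\in H\}$ for some $H\in K$.
\end{definition}

Any countable dense linear order without endpoints may replace $\Q$. A class that shatters an infinite set has a dense chain. The converse fails, since the downward closed subsets of $\Q$ have VC dimension $1$.

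\subsection{A Separation Lemma}

A \emph{pattern} is a map $\sigma$ from a finite subset of $D$ to $\{0,1\}$. For a class $P$, let $P[\sigma]$ be the set of members whose characteristic function extends $\sigma$. The nonempty sets $P[\sigma]$ are the \emph{regions} of $P$. A state \emph{is $1$ on} a nonempty class $V$ if it belongs to all members of $V$, and it \emph{is $0$ on} $V$ if it belongs to none. In either case it is \emph{constant on} $V$. A step $x\to y$ \emph{kills} $V$ if $x$ is $1$ and $y$ is $0$ on $V$.

\begin{lemma}\label{lem:sep}
Let $P\subseteq2^D$ be nonempty and closed, with no dense chain. Then there is a finite family $\Qf$ of regions of $P$ such that every path has a step that kills a member of $\Qf$.
\end{lemma}

The proof takes the rest of this subsection. Assume that the conclusion fails for $P$. List its regions as $V_1,V_2,\ldots$, with repetitions allowed. For each $n$, choose a path $x^n_0,\ldots,x^n_{m_n}$ in which no step kills any of $V_1,\ldots,V_n$. We extract a dense chain from these paths. The difficulty is that a path may leave and re-enter a member of $P$ many times.

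We begin with a standard observation from the theory of independent families~\cite{Ros,BFT}. Every region $U$ has a finite family $\Pf(U)$ of subregions such that each state is constant on some member of $\Pf(U)$. Otherwise, we could choose states $z_1,z_2,\ldots$ such that $z_{k+1}$ is constant on none of the $2^k$ regions into which $z_1,\ldots,z_k$ divide $U$. By compactness, $P$ would shatter all of them and so have a dense chain.

\paragraph{Positions.}
We merge the paths into one linear order. Fix a nonprincipal ultrafilter on the indices $n$, and let ``almost all'' refer to it. A \emph{position} is a sequence $k=(k_n)$ with $0\le k_n\le m_n$. Positions are identified and ordered according to what holds for almost all $n$. There is a first and a last position. Apart from these ends, every position $k$ has a predecessor $k-1$ and a successor $k+1$.

A position $k$ \emph{is $b$ on} a region $V$ if $x^n_{k_n}$ is $b$ on $V$ for almost all $n$. We use three facts.
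\begin{itemize}
\item[(P1)] For every region $V$, each position is constant on some member of $\Pf(V)$.
\item[(P2)] If $k$ is $1$ on $V$, then $k+1$ is not $0$ on $V$.
\item[(P3)] Fix $b$ and a finite family of regions. If an interval $[i,j]$ contains a position that is $b$ on some member of the family, then it contains a first and a last such position.
\end{itemize}
Here (P1) holds because $\Pf(V)$ is finite, and (P2) holds by the choice of the paths. For (P3), take the least or greatest suitable index in each coordinate.

All intervals below have the form $[i,j]$ with $i\le j$. We say that $[i,j]$
\begin{itemize}
\item \emph{sweeps} a region $V$ if $i$ is $1$ on $V$ and $j$ is $0$ on $V$;
\item is \emph{active in} $U\subseteq P$ if some subinterval sweeps some region contained in $U$;
\item \emph{holds} a region $W$ \emph{at $b$} if none of its positions is $1-b$ on a subregion of $W$.
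\end{itemize}
Sweeping passes to subregions. Holding passes to subregions and to subintervals. A one-point interval is never active. An interval that is active in a union of two regions is active in one of them, because a nonempty intersection of regions is a region. Finally, there is a symmetry: reversing the order and exchanging $0$ with $1$ preserves (P1)--(P3) and sweeping.

\begin{lemma}\label{lem:settle}
Let $I=[i,j]$ be active in $U$.
\begin{itemize}
\item[(a)] If $i\le k<j$, then $[i,k]$ or $[k+1,j]$ is active in $U$.
\item[(b)] For every finite family $\F$ of regions contained in $U$, some subinterval $J$ is active in $U$ and \emph{settles} $\F$: whenever a position of $J$ is $b$ on $V\in\F$, the interval $J$ holds $V$ at $b$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $[i',j']\subseteq I$ sweep $V\subseteq U$. We may assume $i'\le k<j'$. By (P1), shrink $V$ until both $k$ and $k+1$ are constant on it. If $k$ is $0$ on $V$, then $[i',k]$ sweeps $V$. Otherwise $k+1$ is $1$ on $V$ by (P2), and $[k+1,j']$ sweeps $V$.

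(b) For fixed $V$ and $b$, the required implication passes to subintervals. So it suffices to treat one pair $(V,b)$, and by symmetry we take $b=1$. If no position of $I$ is $1$ on $V$, take $J=I$. Otherwise, let $k$ be the first such position. If $k>i$ and $[i,k-1]$ is active in $U$, take that interval. If not, $[k,j]$ is active in $U$ by (a), and we take it if it holds $V$ at $1$.

In the remaining case, some $l\in[k,j]$ is $0$ on a subregion $V'$ of $V$. Let $k'$ be the last position of $[k,l]$ that is $1$ on $V$. Then $k'<l$ and $[k',l]$ sweeps $V'$. By (a), $J=[k'+1,l]$ is active in $V'\subseteq U$. No position of $J$ is $1$ on $V$. \qed
\end{proof}

The next lemma splits one sweep into two that are ordered with respect to each other.

\begin{lemma}\label{lem:split}
Let $I$ sweep $U$. Then there are regions $V,W\subseteq U$ and subintervals $I',I''$ of $I$ such that $I'$ sweeps $V$ and holds $W$ at $1$, while $I''$ sweeps $W$ and holds $V$ at $0$.
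\end{lemma}
\begin{proof}
Write $V\rhd_b W$ if some subinterval of $I$ sweeps $V$ and holds $W$ at $b$. This relation survives shrinking either region. Assume, for a contradiction, that
\begin{equation}\label{eq:none}
\text{no regions $V,W\subseteq U$ satisfy both $V\rhd_1W$ and $W\rhd_0V$.}
\end{equation}

\emph{Step 1. For each $b$, any two regions $V,W\subseteq U$ can be shrunk so that $V\rhd_bW$ or $W\rhd_bV$.}
By symmetry, let $b=1$. Put $\F=\Pf(V)\cup\Pf(W)$ and $I=[i,j]$. Let $k$ be the first position of $I$ that is $0$ on a member of $\F$. It exists and exceeds $i$, because $I$ sweeps $U$. The interval $[i,k]$ sweeps that member, so $[i,k-1]$ is active in $V\cup W$ by Lemma~\ref{lem:settle}(a).

Take $J\subseteq[i,k-1]$ that is active in $V\cup W$ and settles $\F$. By (P1) and the choice of $k$, any position of $J$ is $1$ on a member of $\Pf(V)$ and on a member of $\Pf(W)$. So $J$ holds a subregion of each of $V$ and $W$ at $1$. Since $J$ is active in $V$ or in $W$, the claim follows.

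\smallskip
Say that $W$ \emph{drags} $V$ if every subinterval of $I$ that is active in $W$ is active in every subregion of $V$. This relation is transitive and survives shrinking either region.

\smallskip
\emph{Step 2. Any two regions $V,W\subseteq U$ can be shrunk so that one drags the other.}
By Step~1, after shrinking and possibly exchanging the names, $V\rhd_1W$. Apply Step~1 again with $b=0$. By \eqref{eq:none}, the outcome is $V\rhd_0W$. We show that now $W$ drags $V$.

Suppose that $J\subseteq I$ is active in $W$ but not in some subregion $V'$ of $V$. Take $J'\subseteq J$ that is active in $V'\cup W$ and settles $\Pf(V')$. It must be active in $W$. By (P1), it holds some $V''\in\Pf(V')$ at some value $b$. So $W'\rhd_bV''$ for a subregion $W'$ of $W$. We also have $V''\rhd_{1-b}W'$. For either value of $b$, this contradicts \eqref{eq:none}.

\smallskip
\emph{Step 3. The contradiction.}
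Shrink the members of $\Pf(U)$ by applying Step~2 to each pair in turn. The resulting regions can be numbered $W_1,\ldots,W_r$ so that each drags the next. The interval $J_0=I$ is active in $W_1$. Given $J_{p-1}$ active in $W_p$, choose $J_p\subseteq J_{p-1}$ that is active in $W_p$ and settles $\{W_p\}$. An interval active in $W_p$ holds $W_p$ at neither value. So no position of $J_p$ is constant on $W_p$. If $p<r$, then $J_p$ is active in $W_{p+1}$ by dragging, and we continue. In the end, a position of $J_r$ is constant on none of the $W_p$, and hence on no member of $\Pf(U)$. This contradicts (P1). \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:sep}]
We maintain a list $(I_1,U_1),\ldots,(I_r,U_r)$ of intervals and regions, together with states $y_1,\ldots,y_{r-1}$, such that
\begin{itemize}
\item $I_p$ sweeps $U_p$, holds $U_q$ at $0$ for $q<p$, and holds $U_q$ at $1$ for $q>p$;
\item $y_p$ is $0$ on $U_q$ for $q\le p$, and $1$ on $U_q$ for $q>p$.
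\end{itemize}
Both conditions survive shrinking the regions. Initially $r=1$, $U_1=P$, and $I_1$ consists of all positions.

To split an entry $(I_p,U_p)$, replace it by the two entries $(I',V),(I'',W)$ from Lemma~\ref{lem:split}. This preserves the first condition. Let $k$ be the last position of $I'$, which is $0$ on $V$. By (P1), shrink every other region in the list until $k$ is constant on it. Because of what $I'$ holds, $k$ is then $0$ on the regions before $V$ and $1$ on those after $V$. These are finitely many conditions, so some state $x^n_{k_n}$ satisfies all of them. It takes both values, so it lies in $D$. Insert it between $y_{p-1}$ and $y_p$ (at the corresponding end if $p=1$ or $p=r$). This restores the second condition.

Repeat this forever, so that every entry is eventually split. The inserted states form a countable dense linear order without endpoints. At each finite time, the members of $U_q$ contain exactly $y_1,\ldots,y_{q-1}$ among the current states. So $P$ realizes every downward closed set of current states. By compactness, it realizes every downward closed subset of the whole order. Thus $P$ has a dense chain, contrary to the assumption. \qed
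\end{proof}

\subsection{Dense Chains Are the Only Obstruction}

Combining Lemma~\ref{lem:sep} with Theorem~\ref{thm:general} gives the second row of the table.

\begin{theorem}\label{thm:ice}
For analytic $K\subseteq2^D$, we have $\oice(K)=\omega_1$ if and only if $K$ has a dense chain.
\end{theorem}
\begin{proof}
Suppose $K$ has a dense chain. Index it by the rationals in $(0,1)$, and put $x_0=\top$ and $x_1=\bot$. For each real $r\in(0,1]$, choose $H_r\in K$ that contains exactly the $x_q$ with $q<r$. For $n\ge1$, let $R_n$ consist of the steps of the path through the states $x_{k/4^n}$, $0\le k\le4^n$. A step of $R_n$ refutes $H_r$ only for $r$ in an interval of length $4^{-n}$. Since $\sum_n4^{-n}<1$, the $R_n$ are independent, and Theorem~\ref{thm:general} applies.

Conversely, let $\oice(K)=\omega_1$. Theorem~\ref{thm:general}(c) gives a continuous map $\varphi\colon\prod_nR_n\to K$ such that $\varphi(t)$ is consistent with all $t_n$. Its image $P$ is closed. If $K$ has no dense chain, neither has $P$. Take $\Qf$ from Lemma~\ref{lem:sep}. The finitely many sets $\varphi^{-1}(V)$, $V\in\Qf$, are nonempty and open. So for large $n$ and every $e\in R_n$, each of them contains a point $t$ with $t_n=e$. Hence no member of $R_n$ kills a member of $\Qf$. But $R_n$ contains a path, a contradiction. \qed
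\end{proof}

\subsection{A Gap for Finite VC Dimension}

The learner behind Theorem~\ref{thm:ice} comes with no explicit bound. We now build a better one for classes of finite VC dimension. Theorem~\ref{thm:finite} does not suffice, because even integer thresholds admit arbitrarily long independent sequences of paths.

For a nonempty class $L\subseteq2^D$ of finite VC dimension, let $\rk(L)$ be the least $k\ge0$ such that $L$ is covered by countably many classes of VC dimension at most $k$. Put $\rk(\emptyset)=-1$. A countable union of classes of rank below $k$ has rank below $k$. The next lemma adapts the usual proof of the perfect set theorem~\cite{Kec}.

\begin{lemma}\label{lem:kernel}
An analytic class $L$ of rank $k\ge0$ contains a nonempty closed class $P$ in which every region shatters a set of size $k$.
\end{lemma}
\begin{proof}
Let $\pi\colon\N^\N\to L$ be a continuous surjection. Call a finite sequence $u$ \emph{big} if $\rk(\pi[u])=k$, and let $Y$ be the set of points all of whose prefixes are big. Let $u$ be big. The set $[u]\setminus Y$ is covered by countably many sets $[v]$ with $v$ not big. So $\pi([u]\cap Y)$ has rank $k$, and it shatters a set $X_u$ of size $k$. By continuity, for each pattern on $X_u$ there is a big proper extension $v$ of $u$ such that all members of $\pi[v]$ have this pattern.

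Starting from the empty sequence and iterating, we obtain a finitely branching tree. The set $Z\subseteq\N^\N$ of limits of its branches is compact. Let $P=\pi(Z)$. Every region of $P$ contains $\pi(Z\cap[u])$ for some node $u$, and this class shatters $X_u$. \qed
\end{proof}

\begin{lemma}\label{lem:list}
Let $L$ be analytic, of rank $k\ge0$, and without a dense chain. There is a countable set of hypotheses such that $\rk(L\cap\kappa(S))<k$ for every ICE sample $S$ that is inconsistent with all of them.
\end{lemma}
\begin{proof}
Cover $L$ by classes $L_1,L_2,\ldots$ of VC dimension at most $k$. We may take them closed, since closure does not change the traces on finite sets. For each $i$ and each finite set $\Sigma$ of patterns, let
\[ N(i,\Sigma)=\{e\in E\mid L_i[\rho]\cap\kappa(e)\ne\emptyset\text{ for all }\rho\in\Sigma\}. \]
Whenever this sample is realizable, choose one hypothesis consistent with it. We show that these countably many hypotheses suffice.

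Suppose $L\cap\kappa(S)$ has rank $k$. Then so does the analytic class $L\cap L_i\cap\kappa(S)$ for some $i$. Take $P$ inside it from Lemma~\ref{lem:kernel}, and take $\Qf$ from Lemma~\ref{lem:sep}.

For each pattern $\sigma$ with $P[\sigma]\neq\emptyset$, fix a set $X_\sigma$ of size $k$ that $P[\sigma]$ shatters. The \emph{children} of $\sigma$ are its $2^k$ extensions by a pattern on $X_\sigma$. Each child again defines a region of $P$. Every state $x$ is constant on $L_i[\rho]$ for some child $\rho$ of $\sigma$, since otherwise $L_i$ would shatter the set $X_\sigma\cup\{x\}$ of size $k+1$. Fix a defining pattern for each member of $\Qf$, and let $\Sigma$ be the set of their grandchildren.

Consider any path. It has a step $x\to y$ that kills some $P[\sigma]\in\Qf$. Choosing a child for $x$, and then a child of that child for $y$, gives $\rho\in\Sigma$ such that both states are constant on $L_i[\rho]$. Their values are those on the nonempty subclass $P[\rho]\subseteq P[\sigma]$. So the step kills $L_i[\rho]$ and is not in $N(i,\Sigma)$.

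Thus $N(i,\Sigma)$ contains no path, and we chose a hypothesis consistent with it. Moreover $S\subseteq N(i,\Sigma)$, because $\emptyset\ne P[\rho]\subseteq L_i[\rho]\cap\kappa(S)$ for all $\rho\in\Sigma$. So that hypothesis is consistent with $S$. \qed
\end{proof}

The learner now enumerates one such set after another. It sees only the current sample, so it must recover the enumeration from that sample. We arrange this with a well-order, a device familiar from stationary strategies in topological games~\cite{GT}.

\begin{theorem}\label{thm:gap}
Let $K$ be analytic, of VC dimension $d$, and without a dense chain. Then some ICE learner converges before stage $\omega\cdot d+\omega$ with every $K$-teacher. Consequently, every analytic class $K$ of VC dimension $d$ satisfies $\oice(K)\le\omega\cdot d+\omega$ or $\oice(K)=\omega_1$.
\end{theorem}
\begin{proof}
Well-order all $\omega$-sequences of hypotheses. Let $K(S)\ne\emptyset$. Call a sequence \emph{good for $S$} if $\rk(K(S'))<\rk(K(S))$ for every $S'\supseteq S$ that is inconsistent with all its terms. Good sequences exist by Lemma~\ref{lem:list}, applied to $K(S)$. Taking $S'=S$ shows that each has a term consistent with $S$. Let $\lambda(S)$ be the first such term of the first good sequence.

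Suppose that a run has not converged before stage $\beta+\omega$, and that $K(S^\beta)$ and $K(S^{\beta+\omega})$ have the same rank. A good sequence remains good when the sample grows and the rank stays the same. So during the rounds $\beta+n$, the selected sequence can only move down in the well-order, and it is eventually constant. From then on, the index of the proposed term increases strictly. Hence $S^{\beta+\omega}$ is inconsistent with all terms of that sequence, and the rank has dropped after all.

So every block of $\omega$ unsuccessful rounds lowers the rank. The rank starts at most at $d$, and by honesty it never becomes negative. Hence there are at most $d$ such blocks. The last assertion follows with Theorem~\ref{thm:ice}. \qed
\end{proof}

\begin{example}\label{ex:tree}
The coefficient $d$ is optimal in Theorems~\ref{thm:finite} and~\ref{thm:gap}. Let $D$ consist of $d$ copies of $\{0,1\}^*$. A \emph{branch} is the set of prefixes of an infinite word. Let $T_d$ be the closed class of sets consisting of one branch in each copy. No two words of one copy are shattered, so $T_d$ has VC dimension $d$.

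A dense chain would lie inside a single member of $T_d$. On each of its $d$ branches, smaller indices would belong to shorter words. An infinite decreasing sequence of rationals makes this impossible, so $T_d$ has no dense chain.

An $(\omega\cdot d)$-adversary spends $\omega$ rounds on each copy, starting at the empty word. At the word $w$, it returns $w0$ with the label opposite to the hypothesis. It moves to $w0$ if that label is positive, and to $w1$ otherwise. Hence $\opn(T_d)=\omega\cdot d$ and $\omega\cdot d\le\oice(T_d)\le\omega\cdot d+\omega$.
\end{example}

\section{Convergence Ordinals of Synthesis Problems}

\subsection{Hyperrectangles}

Over the integers, hyperrectangles can be learned in finite time from examples and from ICE samples alike~\cite{LMN}. Over the rationals, the two sample spaces differ. Let $B_n$ consist of all products of $n$ order-convex subsets of $\Q$, so that endpoints may be irrational. A set belongs to $B_n$ exactly when it contains the bounding box of each of its finite subsets. Hence $B_n$ is closed.

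\begin{proposition}
Let $n\ge1$ and $\Hy=K=B_n$. The convergence ordinal is $\omega\cdot(2n)$ with examples, and $\omega_1$ with ICE counterexamples.
\end{proposition}
\begin{proof}
With examples, every refutation $R$ has a negative example $z_R$ inside the bounding box of its positive examples. Take $2n+1$ refutations, and go through the $2n$ signed coordinate functions $f$. For each $f$, choose an unused refutation $R$ with $f(z_R)$ maximal, and select from it a positive example $p$ with $f(p)\ge f(z_R)$. From the one remaining refutation $R$, select $z_R$. This point lies in the bounding box of the selected positive examples. So the refutations are not independent, and Theorem~\ref{thm:finite} gives the upper bound.

For the lower bound, the adversary spends $\omega$ rounds on each of the $2n$ signed unit vectors $v$, starting with $l=1$ and $r=2$. In each round it takes $t=(l+r)/2$ and returns $tv$ with the label opposite to the hypothesis. It sets $l=t$ if that label is positive, and $r=t$ otherwise. The least member of $B_n$ containing the origin and all positive examples excludes all negative ones.

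For ICE, the points of one coordinate axis form a dense chain. The paths in the proof of Theorem~\ref{thm:ice} are independent refutations here as well. \qed
\end{proof}

\subsection{Horn Clauses and Arbitrary Clauses}

In Horn-ICE learning~\cite{Horn}, a counterexample is a clause $G\to y$ with $G\subseteq D$ finite and $y\in D\cup\{\bot\}$. It refutes $H$ if $G\subseteq H$ and $y\notin H$. Let $H^\wedge$ be the set of finite subsets of $H$. Then $K^\wedge=\{H^\wedge\mid H\in K\}$ is a class whose states are the finite subsets of $D$, read as conjunctions.

\begin{proposition}
Let $\Hy=2^D$ and let $K$ be analytic.
\begin{itemize}
\item[(a)] With Horn clauses, the convergence ordinal is $\omega_1$ if and only if $K^\wedge$ has a dense chain.
\item[(b)] With arbitrary finite clauses, it is $\omega_1$ if and only if $K$ is uncountable.
\end{itemize}
\end{proposition}
\begin{proof}
(a) The class $K^\wedge$ is a continuous image of $K$, so it is analytic. By Theorems~\ref{thm:general} and~\ref{thm:ice}, it suffices to translate independent sequences in both directions.

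A Horn refutation derives $\bot$ by forward chaining, one clause at a time, through finite sets $\emptyset=G_1\subset\cdots\subset G_m$. Each step of the path $\top,G_1,\ldots,G_m,\bot$ holds in $H^\wedge$ as soon as $H$ satisfies one suitable clause of the refutation.

Conversely, take a path $\top,G_1,\ldots,G_m,\bot$ and put $G_0=\emptyset$. The clauses $G_k\to y$ for $0\le k<m$ and $y\in G_{k+1}$, together with $G_m\to\bot$, form a Horn refutation. Each of them holds in $H$ as soon as $H^\wedge$ satisfies the corresponding step. Thus both translations preserve independence.

(b) This is the classical measure argument for covering games. If $K$ is countable, enumerating it converges in finite time. Otherwise, $K$ contains a Cantor set~\cite{Kec}, which carries an atomless probability measure. By compactness, for each $n\ge1$ there is a finite $X_n\subseteq D$ on which every pattern has measure at most $4^{-n}$. Let $R_n$ consist of the clauses that each forbid one pattern on $X_n$. These refutations are independent, since $\sum_n4^{-n}<1$. \qed
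\end{proof}

The four rows of the table are pairwise different. The class $B_1$ separates examples from ICE. The complements of the branches in $T_1$ separate ICE from Horn-ICE. They have no dense chain, since complementation only reverses a chain. Yet the Horn refutations that assert each word of length $2n$ and forbid their conjunction are independent: each such clause excludes a set of branches of measure at most $4^{-n}$. Finally, the uncountable class $T_1$ separates Horn clauses from arbitrary clauses. On branches, a conjunction of words is either false or equivalent to a single word, so $T_1^\wedge$ has no dense chain.

\section{Variations and Limitations}

\subsection{Dropping the Assumptions}

Corollary~\ref{cor:pn} and Theorem~\ref{thm:ice} fail for arbitrary classes. Take infinite sets $D_\alpha\subseteq\N$, $\alpha<\omega_1$, with pairwise finite intersections. Place a copy of $K_\alpha$ inside each $D_\alpha$, and let $K$ be the union of the copies. Then $\opn(K)=\oice(K)=\omega_1$ by Theorem~\ref{thm:all}. A dense chain of $K$ would lie inside one member, and so inside one $D_\alpha$. Its nonempty downward closed subsets are infinite, so they could only be realized in the copy of $K_\alpha$, which also contains the empty set. Then $K_\alpha$ would have a dense chain, contrary to Theorems~\ref{thm:all} and~\ref{thm:ice}. So $K$ has no dense chain and shatters no infinite set.

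The results stated in terms of shattering and chains also need the learner to be able to leave $K$. For $\Hy=K=T_1$, the negative examples on all words of length $2n$ form a refutation. These refutations are independent for $n\ge1$, by the same measure argument. So the convergence ordinal is $\omega_1$, although the VC dimension is $1$. For restricted hypothesis spaces, Theorems~\ref{thm:finite} and~\ref{thm:general} are the applicable statements.

\subsection{Limitations}

As in~\cite{LMN}, learners are arbitrary functions, and we make no claim about computing them. We determine when the convergence ordinal is countable and which values it takes, but we give no formula for its value on every individual class. We also do not know whether the additive $\omega$ in Theorem~\ref{thm:gap} is needed.

\section{Conclusions}

We have studied the ordinal left unspecified by the transfinite convergence theorem for ALFs. For analytic classes in finitary ALFs, it has a countable bound exactly when there is no infinite independent sequence of refutations. This condition takes a different concrete form in each of four sample spaces, and for implication counterexamples it is the absence of a dense chain. All countable ordinals occur in general. For a class of VC dimension $d$, however, a learner that may propose arbitrary sets needs at most $d$ limit stages with examples, and the same holds with implications whenever a countable bound exists.

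\end{document}
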